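# The Limits of Grafting: Near-Optimal Lower Bounds on Partial Derivatives for High-Dimensional Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods save work by reading only some partial derivatives of a finite sum: a few samples, a few coordinates or, as in grafting gradient descent, different samples for different coordinates. We determine how much can be saved in the worst case in high dimension. Suppose that $n$ summands on $\mathbb R^d$ are $\mu$-strongly convex, $L$-smooth and $L_c$-smooth along each coordinate, and let $H=\min\{\sqrt{L/(n\mu)},\sqrt{L_c/\mu}\}$. If $d$ exceeds a fixed polynomial in $n$ and $H$, then $nd(1+H)$ partial derivatives are necessary and sufficient, up to logarithmic factors, to locate the minimizer to constant relative accuracy. The lower bound holds for quadratics and for all adaptive randomized algorithms, even if exact loss values are available at the same price. Thus the worst-case savings from sampling data and from sampling coordinates cannot be multiplied.

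The proof goes through communication complexity. We show that $n$ clients need $\Omega(nd\sqrt{\kappa_f})$ bits to minimize a quadratic of condition number $\kappa_f$, provided that $n$ is polynomially large in $\kappa_f$ and $d\ge n^{12}$. No restriction is placed on their local computation or on the form of their messages.

**Keywords:** finite-sum optimization, grafting gradient, coordinate descent, variance reduction, communication complexity

## 1. Introduction

Training a model by empirical risk minimization means solving

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{1}$$

At each point $x$, the partial derivatives $\partial_jf_i(x)$ form an $n\times d$ table. Stochastic gradient descent reads one row per iteration, and coordinate descent reads one column. The grafting gradient descent (GGD) of Feng and Zhou (2024) reads different rows in different columns and uses loss values to choose them. Accordingly, they measure complexity by the number of partial derivatives evaluated.

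In their analysis, grafting changes constants but not rates. We ask whether a better rule for choosing entries could change the rates.

### 1.1 Upper Bounds

Let $\kappa=L/\mu$ and $\kappa_c=L_c/\mu$. We omit logarithmic factors in this subsection.

**Sampling data.** Accelerated variance reduction needs $d(n+\sqrt{n\kappa})$ partial derivatives (Allen-Zhu, 2017; Lan and Zhou, 2018). This saves up to a factor $\sqrt n$ over accelerated gradient descent.

**Sampling coordinates.** Accelerated coordinate descent needs $nd\sqrt{\kappa_c}$ partial derivatives (Nesterov, 2012; Allen-Zhu et al., 2016). This saves up to a factor $\sqrt d$, since $L_c$ can be as small as $L/d$.

**Sampling both.** Doubly stochastic methods subsample both indices (Zhao et al., 2014; Konečný et al., 2017; Shen et al., 2017). A method with both savings would cost $d(n+\sqrt{n\kappa_c})$.

### 1.2 Lower Bounds

**Whole gradients.** The number of component gradients needed for (1) is well understood (Agarwal and Bottou, 2015; Woodworth and Srebro, 2016). These bounds charge one unit for $d$ numbers, so they fall short by a factor $d$ when applied to partial derivatives. Arjevani and Shamir (2016) allow coordinate steps, but only for oblivious algorithms. Random matrices have been used to bound the number of matrix-vector products by Simchowitz et al. (2018) and Braverman et al. (2020).

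**Communication.** Bounds for unrestricted protocols go back to Tsitsiklis and Luo (1987). Korhonen and Alistarh (2021) prove a bound of order $nd$ times a logarithm for quadratics. Vempala et al. (2020) and Ghadiri et al. (2024) obtain bounds of order $nd+d^2$ for least squares, up to word length and logarithms. These results do not give a polynomial dependence on the condition number. The bounds known to us that do give one restrict the iterates to suitable spans (Arjevani and Shamir, 2015; He et al., 2023).

### 1.3 Our Contributions

- For $d$ polynomially large in $n$ and $H$, we prove that $\Omega(nd(1+H)/\ln d)$ partial derivatives and loss values are needed (Theorem 5). Hence the better of accelerated variance reduction and accelerated coordinate descent is optimal up to logarithms.
- In the same regime, coordinate-wise smoothness alone permits no worst-case gain from sampling data beyond logarithms. In particular, the rate $d(n+\sqrt{n\kappa_c})$ is unattainable.
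- For $n$ polynomially large in the condition number $\kappa_f$ of $f$, and $d\ge n^{12}$, we prove that every federated protocol needs $\Omega(nd\sqrt{\kappa_f})$ bits (Theorem 7).

Two proof tools come from elsewhere. Removing one random matrix at a time is the cavity method (Mézard et al., 1987). Following the conditional means of a protocol, and inserting messages that control its conditional covariances, is an idea used by Girish et al. (2023).

Section 2 defines the models and Section 3 describes the hard instance. Sections 4 and 5 state the results, and Section 6 discusses their limits. The proofs are in the appendices.

## 2. Background and Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The minimizer of (1) is $x^*$.

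**Definition 1 (function class)** *Let $0<\mu\le L_c\le L$ and $R>0$. The class $\mathcal C(\mu,L,L_c,R)$ consists of the problems (1) with $\|x^*\|\le R$ in which every $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies*

$$|\partial_jf_i(x+te_j)-\partial_jf_i(x)|\le L_c|t|\quad\text{for all }x,t,j.$$

**Definition 2 (scalar queries)** *A scalar query returns the exact value of $f_i(x)$, $\partial_jf_i(x)$ or $\langle\nabla f_i(x),u\rangle$, where the algorithm chooses $i,j,x,u$. Algorithms may be adaptive and randomized, with unlimited memory and computation. Their complexity is the worst-case number of queries. An algorithm solves a class if its output satisfies $\mathbb E\|\hat x-x^*\|^2\le R^2/100$ on every member.*

**Definition 3 (protocol)** *Players with private inputs take turns writing one bit on a public blackboard. The blackboard and public randomness determine the next speaker and the final output. Each bit may depend arbitrarily on these and on the speaker's input and private randomness. The cost is the worst-case number of bits.*

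## 3. The Random Projection Instance

Let $N$ divide $d$, and put $p=1/N$ and $r=d/N$. Player $k\in[N]$ holds the orthogonal projection $P_k$ onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$. These subspaces are independent. For a fixed unit vector $e$ and a small $\nu>0$, the players must estimate

$$z=(A+\nu I)^{-1}e,\qquad A=\sum_{k=1}^NP_k.\tag{2}$$

The ranks add up to exactly $d$, so $A$ has many small eigenvalues. The condition number is of order $1/\nu$, and $\|z\|^2$ is of order $\nu^{-3/2}$.

Here is an informal account of why the problem is hard. Let $m$ be the conditional mean of $z$ given the blackboard. Initially $\|m\|^2\approx1/\nu$. Let $m_k$ be the corresponding mean for the system with $P_k$ removed, and put $T_k=P_k-pI$.

When player $k$ speaks, $m$ moves by about the newly revealed part of $T_km_k$. Hence the total revealed energy of these vectors is at least about $\|m\|^2-1/\nu$. Their full energy is $\sum_k\|T_km_k\|^2\approx\|m\|^2$. So their *unrevealed* energy stays $O(1/\nu)$ at all times.

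Now cut the path of $m$ into increments of squared length $80/\nu$. A successful protocol produces about $\nu^{-1/2}$ nearly orthogonal increments. By the previous paragraph, a typical player must reveal how its projection acts on most of them, and each costs $\Omega(d)$ bits.

## 4. Complexity Results

### 4.1 Complexity Result for the Random Projection Instance

**Theorem 4** *There are absolute constants $c,C_0>0$ with the following property. Suppose that $0<\nu\le10^{-8}$, $N\ge\nu^{-C_0}$, $d\ge N^{12}$ and $N$ divides $d$. Every protocol for (2) whose output satisfies*

$$\mathbb E\|\hat z-z\|^2\le\tfrac1{10}\mathbb E\|z\|^2$$

*costs at least $cNd/\sqrt\nu$ bits.*

Each player knows its whole matrix, so the bound also covers exact local solves and arbitrary compression.

### 4.2 Complexity Result under Strongly-convex Assumption

**Theorem 5** *Let $n\ge1$, $H=\min\{\sqrt{\kappa/n},\sqrt{\kappa_c}\}$ and $d\ge(2n(1+H))^C$. The least number $Q^*$ of scalar queries needed to solve $\mathcal C(\mu,L,L_c,R)$ satisfies*

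$$c\,\frac{nd(1+H)}{\ln d}\le Q^*\le C\,nd(1+H)\ln(2\kappa).$$

*The lower bound holds for quadratic summands. The upper bound uses only partial derivatives.*

Two choices of parameters are of particular interest.

- If $L_c=L$, only the usual smoothness is assumed. The complexity is $d(n+\sqrt{n\kappa})$ up to logarithms, so grafting cannot substantially improve on reading whole gradients in the worst case.
- If $L\ge nL_c$, the complexity is $nd\sqrt{\kappa_c}$ up to logarithms. It is then nearly optimal to sum over all $n$ samples in every coordinate step.

### 4.3 Complexity Result under Convex Assumption

**Corollary 6** *Let $0<\epsilon\le L_cR^2/200$ and*

$$H=\sqrt{\min\{L/n,L_c\}\,R^2/(200\epsilon)},\qquad d\ge(2n(1+H))^C.$$

*Consider convex summands with the smoothness in Definition 1, whose average has a minimizer of norm at most $R$. Guaranteeing $\mathbb Ef(\hat x)-\min f\le\epsilon$ requires at least $c\,nd(1+H)/\ln d$ scalar queries.*

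## 5. Federated Optimization

Feng and Zhou (2024) suggest grafting as a way to spare clients from uploading complete gradients. The next result limits the total saving from any such scheme.

**Theorem 7** *Suppose that $\kappa_f\ge C$, $n\ge\kappa_f^{\,C}$ and $d\ge n^{12}$. Client $i$ holds a $\mu$-strongly convex quadratic $f_i$, the average $f$ is $\mu\kappa_f$-smooth, and $\|x^*\|\le R$. Every protocol achieving $\mathbb E\|\hat x-x^*\|^2\le R^2/100$ on all such inputs costs at least $c\,nd\sqrt{\kappa_f}$ bits.*

Broadcasts are free in this model, so the bound applies to uploads alone. Accelerated gradient descent uses $O(\sqrt{\kappa_f}\ln\kappa_f)$ rounds in which every client uploads $d$ numbers. The two bounds differ only by this logarithm and the word length.

## 6. Conclusions and Discussions

In high dimension, reading whole rows or whole columns is nearly optimal in the worst case. This does not exclude gains from grafting on particular data.

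Several questions remain. We have not optimized the polynomial requirement on $d$. The lower bounds concern constant accuracy and contain no factor $\ln(1/\epsilon)$. Theorem 5 holds for every $n$, but Theorem 7 needs many clients, and we do not prove its analogue for two.

## Appendix A. Proof of Theorem 4

Write $X\prec Y$, or $X=O^*(Y)$, if $|X|\le C\nu^{-C}Y$. The constants in this notation do not depend on $C_0$. We choose $C_0$ last, so that each of the finitely many error terms $O^*(p^{1/8})$ below is at most $1/100$. Moment orders $q$ are at most 16.

### A.1 Removing One Player

For $S\subset[N]$, define

$$G_S=\Big(\sum_{k\notin S}P_k+\nu I\Big)^{-1},\qquad z_S=G_Se.$$

We abbreviate $G=G_\emptyset$, $G_k=G_{\{k\}}$, $z_k=z_{\{k\}}$ and $z_{ki}=z_{\{k,i\}}$. Always $\|G_S\|\le1/\nu$. By rotation invariance, $\mathbb EG_k=gI$ for a scalar $g$.

We use concentration on products of special orthogonal groups (Meckes, 2019, Theorem 5.17), in the following form. If $\phi(P_1,\dots,P_N)$ is 1-Lipschitz for the distance $(\sum_k\|P_k-P_k'\|_F^2)^{1/2}$, then

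$$\mathbb E\exp\big(cd(\phi-\mathbb E\phi)^2\big)\le2.\tag{3}$$

By Jensen's inequality, every event $\mathcal E$ of positive probability then satisfies

$$\mathbb E[(\phi-\mathbb E\phi)^2\mid\mathcal E]\le \frac Cd\Big(1+\ln\frac1{\mathbb P(\mathcal E)}\Big).\tag{4}$$

The matrix $G_S$ is $\nu^{-2}\sqrt N$-Lipschitz in Frobenius norm.

For a fixed unit vector $u$, $\|P_ku\|^2$ has the $\mathrm{Beta}(r/2,(d-r)/2)$ law. Thus, if $u$ is independent of $P_k$, both $\|P_ku\|_{L^q}$ and $\|T_ku\|_{L^q}$ are at most $C\sqrt p\,\|u\|_{L^q}$. For $i\notin S$ and $S'=S\cup\{i\}$, the resolvent identity gives

$$G_{S'}=G_S+G_SP_iG_{S'},\qquad\|z_S-z_{S'}\|_{L^q}\prec\sqrt p.\tag{5}$$

**Lemma 8** *Let $|S|\le1$, $i\notin S$ and $S'=S\cup\{i\}$. Then*

$$z_S=z_{S'}-\frac{G_{S'}P_iz_{S'}}{1+g}+\rho_{S,i},\qquad\mathbb E\|\rho_{S,i}\|^2\prec p^2.$$

*Moreover, $\Lambda_S=\sum_{i\notin S}\rho_{S,i}\rho_{S,i}^\top$ satisfies $\mathbb E\|\Lambda_S\|_F^2\prec p^{5/2}$.*

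**Proof** We first show that

$$\big\|\,\|P_i(G_{S'}-gI)P_i\|\,\big\|_{L^q}\prec\sqrt p.\tag{6}$$

Adding a projection lowers a resolvent by a positive semidefinite matrix of rank at most $r$ and norm at most $1/\nu$. Hence adding or replacing one projection changes its normalized trace by at most $p/\nu$. The bounded differences inequality gives $\|\operatorname{tr}G_{S'}/d-g\|_{L^q}\prec\sqrt p$.

Next fix $G_{S'}$ and write $P_i=VV^\top$ for a uniform orthonormal $r$-frame $V$. For a unit $a\in\mathbb R^r$, the vector $Va$ is uniform on the sphere. So $\langle Va,G_{S'}Va\rangle$ differs from $\operatorname{tr}G_{S'}/d$ by more than $t$ with probability at most $2e^{-cd\nu^2t^2}$. A union bound over a $1/4$-net of size $9^r$ proves (6).

By (5), $\rho_{S,i}=G_Sv_i$, where

$$v_i=(1+g)^{-1}P_i(G_{S'}-gI)P_iz_{S'}.$$

Hölder's inequality gives $\|v_i\|_{L^8}\prec p$, which proves the first claim. Since $v_i=P_iv_i$, every unit vector $a$ satisfies

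$$a^\top\Lambda_Sa\le\max_i\|v_i\|^2\sum_{i\notin S}\|P_iG_Sa\|^2\le\nu^{-1}\max_i\|v_i\|^2.$$

The rank of $\Lambda_S$ is at most $N$. Therefore $\mathbb E\|\Lambda_S\|_F^2\prec N(\sum_i\mathbb E\|v_i\|^8)^{1/2}\prec p^{5/2}$. ∎

**Lemma 9** *We have $\|\mathbb Ez\|^2\le1.1/\nu$, $\ \mathbb E\|z\|^2\ge\nu^{-3/2}/8$ and $\operatorname{Var}(\|z\|^2)\prec p$.*

**Proof** By (5), $\operatorname{tr}(P_iG_i)=\operatorname{tr}(P_iG)+\operatorname{tr}(GP_iG_iP_i)$. Substituting (6) gives

$$\frac1r\,\mathbb E\operatorname{tr}(P_iG)=\frac g{1+g}+O^*(\sqrt p).$$

Put $\gamma(\nu)=\mathbb E\operatorname{tr}G/d$. Since $\sum_i\operatorname{tr}(P_iG)=d-\nu\operatorname{tr}G$ and $|g-\gamma(\nu)|\le p/\nu$, we obtain

$$\nu\gamma(\nu)(1+\gamma(\nu))=1+O^*(\sqrt p).$$

The same argument applies to $4\nu$. Thus $0.9\le\sqrt\nu\,\gamma(\nu)\le1.01$ and $\sqrt\nu\,\gamma(4\nu)\le0.51$. Rotation invariance gives $\mathbb Ez=\gamma(\nu)e$ and

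$$\mathbb E\|z\|^2=\frac1d\,\mathbb E\operatorname{tr}G^2\ge\frac{\gamma(\nu)-\gamma(4\nu)}{3\nu}\ge\frac{\nu^{-3/2}}8.$$

Finally, (3) gives $\operatorname{Var}(\|z\|^2)\prec N/d\le p$. ∎

### A.2 Flattening the Protocol

Consider a protocol as in Theorem 4 with cost at most $B$. By fixing its randomness, we may assume it is deterministic. It suffices to treat $d\le B\le Nd/\sqrt\nu$, since the claimed lower bound exceeds $d$.

The inputs consistent with a transcript form a product set. Consequently, the players are independent given the transcript, and a message changes only the conditional law of its speaker.

Put $\eta=p^{10}$. Call player $k$ *flat* if $\langle X,P_k\rangle$ has conditional variance at most $\eta$ whenever $\|X\|_F\le1$. All players are initially flat by (3).

Modify the protocol as follows. After player $k$ writes a bit, and while it is not flat, choose a violating $X$ as a function of the transcript. The player announces $\langle X,P_k\rangle$, rounded to the nearest multiple of $\sqrt\eta$. This takes $\ell=\lceil2\log_2d\rceil$ bits. Abort if more than $\lfloor B/\ell\rfloor$ announcements would be needed in total. The modified protocol has at most $2B$ bits.

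A *step* consists of one original bit and the announcements following it. Add empty steps so that there are exactly $B$. Every nonempty step has a single speaker, determined by the past, and begins with all players flat.

Let $\mathcal F_t$ be generated by the first $t$ steps, and define

$$m(t)=\mathbb E[z\mid\mathcal F_t],\qquad m_k(t)=\mathbb E[z_k\mid\mathcal F_t],\qquad\bar T_k(t)=\mathbb E[T_k\mid\mathcal F_t].$$

We write $\delta$ for the increment in a step. Also put

$$s_k^2=\sup_{\|X\|_F\le1}\mathbb E[\langle X,T_k\rangle^2\mid\mathcal F_B]\ \ge\ \|\bar T_k(B)\|_F^2.$$

Let $e^{-h}$ be the probability of the realized final transcript.

**Lemma 10** *We have*

$$\mathbb Eh^2\le CB^2,\qquad\sum_k\mathbb Es_k^2\le\frac{CB}d\prec N,\qquad\mathbb E\|z-m(B)\|^2\le\frac19\mathbb E\|z\|^2.$$

**Proof** There are at most $2^{2B}$ final transcripts, so $\mathbb P(h>2B+u)\le e^{-u}$. This proves the first bound. The product structure gives $h=\sum_kh_k$, where $e^{-h_k}$ is the measure of player $k$'s consistent inputs. By (4), $s_k^2\le C(1+h_k)/d$, which proves the second.

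An announcement lowers the variance of its functional from more than $\eta$ to at most $\eta/4$. It therefore increases $\|\bar T_k\|_F^2$ by at least $3\eta/4$ in conditional expectation. No message decreases this quantity in conditional expectation.

The expected number of announcements is thus at most $CB/(\eta d)$. The probability of aborting is at most $C\ell/(\eta d)\prec p$. Output zero after an abort, and the original estimate otherwise. This has mean squared error at most $\mathbb E\|z\|^2/10+O^*(p)$, and the conditional mean does at least as well. ∎

### A.3 Martingale Estimates

For a martingale $y(t)=\mathbb E[Y\mid\mathcal F_t]$ in a Euclidean space, put $Q_t=\mathbb E[\delta y\,\delta y^\top\mid\mathcal F_{t-1}]$. We call $Q=\sum_tQ_t$ the *bracket* of $Y$. Matrices are treated as vectors with the Frobenius inner product.

We also use the following bound, valid for any filtration:

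$$\sum_t\mathbb E\|\delta y\|^4\le3\,\mathbb E\|Y\|^4.\tag{7}$$

It follows by summing the elementary inequality $\|a+u\|^4\ge\|a\|^4+4\|a\|^2\langle a,u\rangle+\|u\|^4/3$.

**Lemma 11** *For $|S|\le1$, the bracket of $z_S$ satisfies $\mathbb E\|Q\|_F^2\prec p^{5/2}$. The bracket of $T_k$ satisfies $\mathbb E\|Q\|_F^2\prec p^9$.*

**Proof** Suppose that, before every nonempty step,

$$\operatorname{Cov}(Y\mid\mathcal F_{t-1})\preceq\alpha I+\mathbb E[\Lambda\mid\mathcal F_{t-1}].\tag{8}$$

The conditional expectation of $\sum_{u\ge t}Q_u$ is bounded by this covariance. Hence

$$\mathbb E\|Q\|_F^2\le2\sum_t\mathbb E\operatorname{tr}\Big(Q_t\sum_{u\ge t}Q_u\Big)\le2\alpha\,\mathbb E\operatorname{tr}Q+2\,\mathbb E\operatorname{tr}(Q\Lambda).$$

It follows that $\mathbb E\|Q\|_F^2\le4\alpha\,\mathbb E\operatorname{tr}Q+4\,\mathbb E\|\Lambda\|_F^2$.

For $Y=T_k$, flatness gives (8) with $\alpha=\eta$ and $\Lambda=0$. Lemma 10 gives $\mathbb E\operatorname{tr}Q\prec N$, proving the second claim.

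For $Y=z_S$, fix a unit vector $a$ and apply the Efron–Stein inequality to $\langle a,z_S\rangle$ under the conditional product law. With all inputs except $P_i$ fixed, Lemma 8 expresses this quantity as a constant, a linear functional of $P_i$ of norm at most $\nu^{-2}$, and $\langle a,\rho_{S,i}\rangle$. Flatness therefore gives (8) with $\alpha=2N\eta\nu^{-4}$ and $\Lambda=2\Lambda_S$. The first claim follows from Lemma 8 and $\mathbb E\operatorname{tr}Q\le\nu^{-2}$. ∎

The next lemma shows that the protocol cannot align $m_k$ with player $k$'s subspace.

**Lemma 12** *For all stopping times $\sigma\le\tau\le B$,*

$$\sum_k\mathbb E\,\big|\langle m_k(\sigma),T_km_k(\tau)\rangle\big|\prec p^{1/8}.$$

**Proof** Fix $k$, write $y=m_k$ and $T=T_k$, and let $Q$ be the bracket of $z_k$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $P_k$. Conditional independence gives $y(t)=\mathbb E[z_k\mid\mathcal G_t]$.

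When $k$ speaks, $\delta y=0$. When another player speaks, $\delta y$ is conditionally independent of $P_k$. Thus its conditional covariance given $\mathcal G_{t-1}$ is still $Q_t$. Expand

$$\begin{aligned}\langle y(\sigma),Ty(\tau)\rangle={}&\langle y(0),Ty(0)\rangle+\sum_{t\le\tau}\langle a_t,\delta y\rangle\\&+\sum_{t\le\sigma}\big(\langle\delta y,T\delta y\rangle-\operatorname{tr}(TQ_t)\big)+\operatorname{tr}\Big(T\sum_{t\le\sigma}Q_t\Big),\end{aligned}$$

where $a_t=2Ty(t-1)$ for $t\le\sigma$, and $a_t=Ty(\sigma)$ otherwise. We bound the four terms in $L^1$.

*First term.* It equals $g^2\langle e,Te\rangle$. By (3), its norm is $O^*(d^{-1/2})$.

*Second term.* This is a martingale sum. Since $Ty(t-1)=\mathbb E[Tz_k\mid\mathcal G_{t-1}]$, Jensen's inequality bounds its second moment by

$$\mathbb E\big[\|Q\|_F\big(4\|Tz_k\|^2+\|Ty(\sigma)\|^2\big)\big]\prec p^{5/4}\cdot p.$$

Here we used Lemma 11 and $\mathbb E\|Ty(\sigma)\|^4\le\mathbb E\|Tz_k\|^4\prec p^2$. Its norm is therefore $O^*(p^{9/8})$.

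*Third term.* This is also a martingale sum, with second moment at most

$$\sum_t\mathbb E\big(\|P_k\delta y\|^4+p^2\|\delta y\|^4\big).$$

When $i\ne k$ speaks, $\delta y$ is an increment of $\mathbb E[z_k-z_{ki}\mid\mathcal G_t]$. The vector $z_k-z_{ki}$ is independent of $P_k$. By (5) and (7), player $i$'s steps contribute at most

$$3\,\mathbb E\|P_k(z_k-z_{ki})\|^4+3p^2\,\mathbb E\|z_k-z_{ki}\|^4\prec p^4.$$

Summing over $i$ shows that the norm of this term is $O^*(p^{3/2})$.

*Fourth term.* The matrix $\sum_{t\le\sigma}Q_t$ is $\mathcal F_B$-measurable and lies between $0$ and $Q$. So the norm is at most $\mathbb E[s_k\|Q\|_F]\prec p^{5/4}(\mathbb Es_k^2)^{1/2}$.

Sum the four bounds over $k$. Lemma 10 gives $\sum_k(\mathbb Es_k^2)^{1/2}\prec N$, which completes the proof. ∎

We can now bound the unrevealed energy.

**Lemma 13** *For every stopping time $\tau\le B$,*

$$\sum_k\mathbb E\|(T_k-\bar T_k(\tau))\,m_k(\tau)\|^2\le2/\nu.$$

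**Proof** Define the linear map

$$\mathcal L_k(t):X\mapsto\mathbb E[(G_k-gI)Xz_k\mid\mathcal F_t].$$

Neither $\mathcal L_k$ nor $m_k$ changes when $k$ speaks. In such a step, Lemma 8 and conditional independence give

$$\delta m=-\frac g{1+g}(\delta\bar T_k)m_k+\varepsilon_t,\qquad\varepsilon_t=-\frac{\mathcal L_k(\delta\bar T_k)}{1+g}+\delta\,\mathbb E[\rho_{\emptyset,k}\mid\mathcal F_t].\tag{9}$$

We claim that $\sum_t\mathbb E\|\varepsilon_t\|^2\prec p$. The remainder terms contribute at most $\sum_k\mathbb E\|\rho_{\emptyset,k}\|^2\prec p$. For the other terms, Cauchy–Schwarz and (4) give

$$\begin{aligned}\|\mathcal L_k(B)\|_F^2&=\sum_{j=1}^d\big\|\mathbb E[(G_k-gI)(z_k)_j\mid\mathcal F_B]\big\|_F^2\\&\le\nu^{-2}\sup_{\|X\|_F\le1}\mathbb E[\langle X,G_k-gI\rangle^2\mid\mathcal F_B]\prec\frac{N(1+h)}d.\end{aligned}$$

Hence $\mathbb E\|\mathcal L_k(B)\|_F^4\prec N^4$. Let $Q$ be the bracket of $T_k$. Since $\mathcal L_k(t)$ is a martingale, Jensen's inequality and Lemma 11 yield

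$$\sum_t\mathbb E\|\mathcal L_k(t-1)\,\delta\bar T_k\|^2\le\mathbb E\operatorname{tr}\big(\mathcal L_k(B)^\top\mathcal L_k(B)\,Q\big)\prec N^2p^{9/2}.$$

Summing over $k$ proves the claim.

The process $\bar T_k(t)m_k(t)=\mathbb E[T_kz_k\mid\mathcal F_t]$ is a martingale starting at zero. When $k$ speaks, its increment is $(\delta\bar T_k)m_k$. Thus the main terms of (9), up to time $\tau$, have total second moment at most

$$V:=\sum_k\mathbb E\|\bar T_k(\tau)m_k(\tau)\|^2\le\sum_k\mathbb E\|T_kz_k\|^2\prec1.$$

Minkowski's inequality now gives

$$\mathbb E\|m(\tau)\|^2-\|m(0)\|^2\le V+O^*(\sqrt p).\tag{10}$$

On the other hand, $T_k^2=(1-2p)T_k+p(1-p)I$. By (5), $\mathbb E\|m_k(\tau)-m(\tau)\|^2\prec p$. Lemma 12 therefore gives

$$\sum_k\mathbb E\|T_km_k(\tau)\|^2\le\mathbb E\|m(\tau)\|^2+O^*(p^{1/8}).\tag{11}$$

The quantity in the lemma is the left side of (11) minus $V$. By (10), it is at most $\|m(0)\|^2+O^*(p^{1/8})$. Lemma 9 finishes the proof. ∎

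### A.4 Counting the Bits

Put $\Delta=80/\nu$ and $J=\lfloor\nu^{-1/2}/3200\rfloor\ge1$. Let $\tau_0=0$. For $j\le J$, let $\tau_j$ be the first time $t\ge\tau_{j-1}$ with $\|m(t)-m(\tau_{j-1})\|^2\ge\Delta$, or $B$ if there is none. Set $w_j=m(\tau_j)-m(\tau_{j-1})$.

**Step 1: the increments are long.** We show that

$$\sum_j\mathbb E\|w_j\|^2\ge J\Delta/2.\tag{12}$$

This is immediate if all $J$ thresholds are reached with probability at least $1/2$. Otherwise, $\mathcal E=\{\tau_J=B\}$ has probability at least $1/2$. By Lemma 9, $\mathbb E[\|z\|^2\mathbf 1_{\mathcal E}]\ge0.49\,\mathbb E\|z\|^2$. Lemma 10 then gives

$$\|m(\tau_J)\|_{L^2}\ge\|z\mathbf 1_{\mathcal E}\|_{L^2}-\|z-m(B)\|_{L^2}\ge\tfrac13\|z\|_{L^2}.$$

By orthogonality of martingale increments, the left side of (12) is at least

$$\frac{\nu^{-3/2}}{72}-\frac2\nu\ge\frac{\nu^{-3/2}}{80}\ge\frac{J\Delta}2.$$

**Step 2: their Gram matrices are nearly diagonal.** Let $W_k$ be the $d\times J$ matrix with columns $m_k(\tau_j)-m_k(\tau_{j-1})$. Put $\bar P_k=pI+\bar T_k(B)$ and $D=\operatorname{diag}(\min\{\|w_j\|^2,2\Delta\})$. We claim that

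$$W_k^\top\bar P_kW_k=pD+Z_k,\qquad\sum_k\mathbb E\|Z_k\|_*\prec p^{1/8}.\tag{13}$$

Since $J\prec1$, it suffices to bound entries. There are four sources of error.

- Each entry of $W_k^\top\bar T_k(B)W_k$ is a conditional expectation of a signed sum of four terms covered by Lemma 12.
- By (5), column $j$ of $W_k$ differs from $w_j$ by $O^*(\sqrt p)$ in $L^2$. Both have norm at most $2/\nu$.
- For $i<j$, we have $\mathbb E\langle w_i,w_j\rangle^2\le\mathbb E[w_i^\top Qw_i]\prec p^{5/4}$, where $Q$ is the bracket of $z$.
- By the stopping rule, $0\le\|w_j\|^2-D_{jj}\le2\max_t\|\delta m\|^2$. When $k$ speaks, $\delta m=\delta(m-m_k)$. Hence (7) gives $\sum_t\mathbb E\|\delta m\|^4\le3\sum_k\mathbb E\|z-z_k\|^4\prec p$, and this error has mean $O^*(\sqrt p)$.

The last three errors enter $Z_k$ with a factor $p$. This proves (13). Together with (12), the last estimate also gives $\mathbb E\operatorname{tr}D\ge J\Delta/2-O^*(\sqrt p)$.

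**Step 3: a typical player has revealed many directions.** Since $P_k^2=P_k$,

$$\operatorname{tr}\big(W_k^\top(\bar P_k-\bar P_k^2)W_k\big)=\mathbb E\big[\|(T_k-\bar T_k(B))W_k\|_F^2\mid\mathcal F_B\big].$$

Further conditioning cannot increase a mean squared prediction error. Applying Lemma 13 at both endpoints of each increment, we obtain

$$\sum_k\mathbb E\operatorname{tr}\big(W_k^\top(\bar P_k-\bar P_k^2)W_k\big)\le\frac{8J}\nu=\frac{J\Delta}{10}.\tag{14}$$

Let $\bar P_k^+$ be the spectral part of $\bar P_k$ with eigenvalues at least $1/2$, and let $d_k$ be its rank. Because $0\preceq\bar P_k\preceq I$,

$$2(\bar P_k-\bar P_k^2)\succeq\bar P_k-\bar P_k^+.$$

The matrix $W_k^\top\bar P_k^+W_k$ has rank at most $d_k$ and is bounded above by $pD+Z_k$. Taking traces on its range shows that its trace is at most $2p\Delta d_k+\|Z_k\|_*$. Combining this with (13) and (14) gives

$$\frac{J\Delta}5\ge\frac{J\Delta}2-2\Delta\,p\sum_k\mathbb Ed_k-1.$$

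Hence $\sum_k\mathbb Ed_k\ge NJ/10$.

Finally, $\bar T_k(B)$ has $d_k$ eigenvalues at least $1/2-p\ge1/4$, so $d_k\le16s_k^2$. Lemma 10 yields $NJ/10\le CB/d$. Thus $B\ge cNd/\sqrt\nu$. ∎

## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Theorem 5

**Upper bound.** To reduce the expected objective gap by a factor $K\ge2$, Katyusha uses $O((n+\sqrt{n\kappa})\ln K)$ component gradients (Allen-Zhu, 2017). Each costs $d$ queries. Accelerated coordinate descent uses $O(d\sqrt{\kappa_c}\ln K)$ partial derivatives of $f$ (Allen-Zhu et al., 2016). Each costs $n$ queries.

The gap at zero is at most $LR^2/2$, and a gap of $\mu R^2/200$ suffices. Take $K=100\kappa$ and use the cheaper method.

For the lower bounds, fix an algorithm with complexity $Q$. On inputs outside the class, stop it after $Q$ queries.

**Lower bound for bounded $H$.** Let $f_i(x)=\frac\mu2\|x\|^2-\langle a_i,x\rangle$. The $a_i$ are i.i.d. centered isotropic Gaussians, scaled so that $\mathbb E\|x^*\|^2=R^2/4$. Each query reveals one linear functional of one $a_i$. Gaussian conditioning gives

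$$\mathbb E\|\hat x-x^*\|^2\ge\Big(1-\frac Q{nd}\Big)\frac{R^2}4.$$

Project the output onto the ball of radius $R$. Its mean squared error is then at most

$$R^2/100+4\,\mathbb E\big[\|x^*\|^2\mathbf 1_{\{\|x^*\|>R\}}\big]\le R^2/8$$

for large $d$. Thus $Q\ge nd/2$, which suffices when $H$ is bounded by an absolute constant.

**Lower bound for large $H$.** For a unit vector $a$, the function $(\sum_k\|P_ka\|^2)^{1/2}$ is 1-Lipschitz and has mean at most one. By (3) and a $1/2$-net, there is an absolute $\Gamma\ge2$ with $\mathbb P(\|A\|>\Gamma)\le2e^{-d}$.

Put $\nu=4\Gamma/H^2$, which we may assume is at most $10^{-8}$. Let $N$ be the least multiple of $n$ that is at least $\nu^{-C_0}$. The dimension assumption ensures $d\ge N^{12}$. We may assume that $N$ divides $d$: otherwise use the first $N\lfloor d/N\rfloor\ge d/2$ coordinates, and add $\mu x_j^2/2$ for each remaining one.

Split the players into $n$ equal groups $I_1,\dots,I_n$. Let the $\Xi_i$ be independent standard Gaussians in the space of symmetric matrices with the Frobenius inner product. Define

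$$M_i=n\sum_{k\in I_i}P_k+\nu I+d^{-3}\Xi_i,\qquad f_i(x)=\frac{2\mu}\nu\Big(\frac12x^\top M_ix-\beta\langle e,x\rangle\Big),\tag{15}$$

where $\beta^2=R^2/(4\mathbb E\|z\|^2)$.

By (3), Lemma 9 and Gaussian concentration, the following hold simultaneously for all $i,j,k$, except with probability $O^*(p)$:

$$\|A\|\le\Gamma,\qquad(P_k)_{jj}\le2p,\qquad\|\Xi_i\|_F\le2d,\qquad\|z\|^2\le2\,\mathbb E\|z\|^2.$$

On this event, $\frac\nu2I\preceq M_i\preceq2n\Gamma I$, and the diagonal entries of $M_i$ are at most $2\Gamma$. Also

$$\|x^*/\beta-z\|\le4d^{-2}\nu^{-1}\|z\|\le\|z\|/100,$$

so $\|x^*\|\le R$. The choice of $\nu$ therefore places (15) in $\mathcal C(\mu,L,L_c,R)$.

Let $\hat z$ be the projection of $\hat x/\beta$ onto the ball of radius $1/\nu$, which contains $z$. Then

$$\mathbb E\|\hat z-z\|^2\le\Big(\frac2{25}+\frac2{10^4}\Big)\mathbb E\|z\|^2+O^*(p)\le0.09\,\mathbb E\|z\|^2.\tag{16}$$

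It remains to simulate the exact queries with few bits. We may assume $Q\le d^2$, since otherwise the bound already holds. Every answer about $f_i$ is a known affine function of $\langle X,M_i\rangle$, for a symmetric $X$ determined by the query. By Gram–Schmidt, we may assume that the matrices used for each fixed $i$ are orthonormal, after dropping redundant queries. Given the projections and the past, the next answer is then equivalent to

$$n\sum_{k\in I_i}\langle X,P_k\rangle+d^{-3}\xi,$$

where $\xi$ is a fresh standard Gaussian.

In the protocol, each of the $N/n$ players in $I_i$ writes $\langle X,P_k\rangle$ to precision $d^{-8}$, using $O(\ln d)$ bits. Public randomness supplies $\xi$. Rounding changes the Gaussian's mean by at most $d^{-7}$, and hence its law by at most $d^{-4}$ in total variation. The whole simulation is within $d^{-2}$ of the true execution in total variation.

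This adds at most $4\nu^{-2}d^{-2}$ to (16), so Theorem 4 applies. It gives

$$CQ\,\frac Nn\ln d\ge\frac{cNd}{\sqrt\nu}.$$

Hence $Q\ge c\,ndH/\ln d$. ∎

### B.2 Proof of Corollary 6

Put $\mu=200\epsilon/R^2\le L_c$. On $\mathcal C(\mu,L,L_c,R)$, strong convexity turns the assumed guarantee into $\mathbb E\|\hat x-x^*\|^2\le2\epsilon/\mu=R^2/100$. Apply Theorem 5. ∎

### B.3 Proof of Theorem 7

Use (15) with $N=n$, $\nu=4\Gamma/\kappa_f$ and $\Xi_i=0$, handling divisibility as before. The hypotheses of Theorem 4 hold when $C$ is large enough. Player $i$ can construct $f_i$ from $P_i$.

Except with probability $O^*(p)$, the average is $\mu\kappa_f$-smooth and $\|x^*\|\le R$. Stop the protocol at its stated cost on all other inputs. The calculation in (16) shows that its rescaled and projected output meets the accuracy requirement of Theorem 4. Its cost is therefore at least $c\,nd\sqrt{\kappa_f}$. ∎
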